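# Learning Sparse Contrasts Between Dense Regression Models Under Unknown Covariate Shift: A Ridge Extrapolation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations may have dense regression vectors that differ in only a few coordinates. Existing methods learn this sparse contrast when the covariate distributions are equal or specially related, or when the pooled sample size exceeds the dimension. We determine the minimax rate when neither holds. Consider Gaussian designs in dimension $p$, sample sizes $n_1\ge n_2$ with $n_1+n_2\le p$, and unknown well-conditioned covariances at distance at most $\eta$ in operator norm. Let $r=\{s\log(ep/s)/n_2\}^{1/2}$ be the usual rate for an $s$-sparse vector. We prove that the minimax error for the contrast is $\max\{r,\eta^{1-h}r^h\}$, up to logarithmic factors. The exponent $h\in(0,1]$ is an explicit harmonic measure that depends only on $p/(n_1+n_2)$ and the condition number. Under a fixed shift, the usual exponent is attainable exactly when $(n_1+n_2)/p\to1$, but any constant ratio permits consistent estimation at a polynomial rate. The upper bound is attained by combining pooled ridge fits with complex penalties. The lower bound holds for all estimators.

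## 1 Introduction

### 1.1 Motivation

Many learning tasks ask how a predictive relation changes from one population to another. Examples include finding the genetic variants whose effects differ between ancestry groups, the features that modify a treatment effect, and the coefficients of a deployed model that need updating. In each case the regression vectors $\beta_1$ and $\beta_2$ can be too dense to learn, while the contrast $\delta=\beta_2-\beta_1$ is sparse.

Let $\Sigma_1$ and $\Sigma_2$ be the covariance matrices of the features. The cross moments satisfy
$$
\mathbb E_2(xy)-\mathbb E_1(xy)=\Sigma_2\delta+(\Sigma_2-\Sigma_1)\beta_1. \tag{1}
$$
If $\Sigma_1=\Sigma_2$, the dense part cancels and the problem behaves like ordinary sparse regression. Covariate shift leaves the second term, which is a product of two objects that cannot be estimated consistently from fewer than $p$ observations. We ask how much of this term can nevertheless be removed.

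### 1.2 Related Work

Most guarantees for transfer learning with sparse contrasts assume that one regression vector can be learned. Bastani (2021) allows a dense source vector but needs more source observations than features. Li, Cai and Li (2022) assume sparse regression vectors. Li, Cai and Duan (2021), also under sparsity, pool populations after offsetting them by estimated contrasts. We use this pooling step with the contrast left as a free variable.

For two dense vectors, Gao and Wang (2022) eliminate the common part by complementary sketching and obtain optimal tests. Their sketch requires $n_1+n_2>p$. Cho, Kley and Li (2024) estimate the contrast in higher dimensions through (1), assuming a common covariance. Zhu and Bradic (2016) test for equality under a sparsity condition that relates the two designs. For a general shift and $n_1+n_2\le p$, the moment approach gives error of order $\eta+r$, whereas the classical lower bound is $r$ (Raskutti, Wainwright and Yu, 2011). To our knowledge, neither bound had been improved.

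An unknown covariance also obstructs one-sample problems with dense coefficients. Verzelen and Gassiat (2018) show this for the signal-to-noise ratio. Kong and Valiant (2018) estimate the explained variance by approximating $\Sigma^{-1}$ with polynomials, and prove lower bounds by matching spectral moments. We use both principles. Their results concern a scalar in one population and do not identify the exponent when $p$ is proportional to the sample size.

Our resolvent calculations are a quantitative form of standard deterministic equivalents (Hachem, Loubaton and Najim, 2007; Benaych-Georges and Couillet, 2016). Contour integration of sample resolvents appears in Mestre (2008). Obtaining minimax exponents from complex analysis and duality follows Polyanskiy, Suresh and Wu (2017).

### 1.3 Contributions and main results

We prove upper and lower bounds that match, up to logarithmic factors, jointly in the two sample sizes, the dimension, the sparsity and the size of the shift. They have three consequences.

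1. The smaller sample determines the base $r$ of the rate, and the pooled sample determines its exponent $h$. Additional source data therefore change the slope of the target learning curve.
2. The threshold $n_1+n_2=p$ of complementary sketching is asymptotically necessary for the usual exponent. This is so even with bounded signals, bounded condition numbers and an arbitrarily small fixed shift.
3. Under a fixed shift, consistency is possible if and only if $\log(1/r)/\log\{ep/(n_1+n_2)\}\to\infty$. If $p\ge(n_1+n_2)^{1+c}$, the minimax error is of exact order $\eta+r$.

Two ingredients give the exact exponent. For the upper bound, a data-driven reweighting lets two heterogeneous samples act as one sample of their combined size. For the lower bound, we represent high-order derivatives of a noncentral Wishart mixture by polynomials in its noise columns, whose second moments can be counted.

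## 2 Method

### 2.1 Problem set-up and notation

From population $k\in\{1,2\}$ we observe $n_k$ independent pairs
$$
x\sim N(0,\Sigma_k),\qquad y=x^\top\beta_k+\xi,\qquad \xi\sim N(0,1)\text{ independent of }x.
$$
The two samples are independent. We call population 1 the source and population 2 the target.

Fix $a\in(0,1)$. For $1\le s\le p$ and $\eta\in[0,1]$, the parameter space is
$$
\Theta(s,\eta)=\Big\{aI\preceq\Sigma_k\preceq I,\ \ \|\beta_k\|_2\le1\ \ (k=1,2),\ \ \|\Sigma_2-\Sigma_1\|\le\eta,\ \ \|\delta\|_0\le s\Big\}.
$$
Here $\|\cdot\|$ is the operator norm. The shift is unrestricted when $\eta\ge1-a$. Our object of study is
$$
\mathcal R=\inf_{\hat\delta}\sup_{\Theta(s,\eta)}\big(\mathbb E\|\hat\delta-\delta\|_2^2\big)^{1/2}.
$$
Throughout, we write
$$
n=n_1+n_2,\qquad \tau=\sqrt{p/n},\qquad q=s\log(ep/s),\qquad r=\sqrt{q/n_2}.
$$
Note that $\log(ep)\le q\le p$. Let $\mathbb S$ be the set of $s$-sparse unit vectors in $\mathbb R^p$, and put $\|v\|_{(s)}=\sup_{u\in\mathbb S}u^\top v$. Positive constants $c,C,c_0,C_0,\dots$ and those in $\asymp$ depend only on $a$, unless stated otherwise.

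### 2.2 The proposed algorithm

Suppose first that $\delta$ were known. Subtracting $x^\top\delta$ from the target responses would give one pooled regression with coefficient $\beta_1$. For a pooled covariance $\bar\Sigma$, population ridge regression with penalty $-z$ returns
$$
\beta_1-z(z-\bar\Sigma)^{-1}\beta_1.
$$
We would like to take $z=0$. In any fixed direction, a sample ridge fit imitates a population fit with a different penalty. We show that non-real values of $z$ just outside the disc $|z-1|\le\tau$ can be imitated in this way. The origin lies inside this disc when $p>n$, so we extrapolate to it.

A *filter* consists of an even integer $N$, the nodes
$$
z_j=1+\tau' e^{i\pi(2j-1)/N}\quad(1\le j\le N),\qquad \tau'=\tau(1+1/N),
$$
and complex coefficients $\gamma_j$ with $\sum_j\gamma_j=1$. For real $\lambda$, define
$$
P(\lambda)=\operatorname{Re}\sum_j\frac{\gamma_jz_j}{z_j-\lambda},\qquad \alpha=\sup_{[a,1]}|P|,\qquad V=\sum_j|\gamma_j|.
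$$
The quantity $\alpha$ controls the bias, and $V$ controls the amplification of noise.

For $B\ge2$, let $\mathcal Z$ consist of all $\zeta\in\mathbb C^2$ with $|\zeta_1|,|\zeta_2|\le B$ whose imaginary parts are either both at least $1/B$ or both at most $-1/B$.

**Algorithm 1: Contrast estimation by ridge extrapolation**

*Input:* the two samples, a filter, and tuning parameters $B$ and $\kappa$. If $\kappa>a^2/18$, return $0$.

*Step 1: Split.* Hold out $n_0=\lfloor n_2/(4N)\rfloor$ observations $(\tilde X_k,\tilde y_k)$ from each population. Stack the remaining $n'=n-2n_0$ observations into $(X,y)$. Let $\Pi_k$ project onto the $n_k'=n_k-n_0$ rows from population $k$, and let $w_k=n_k'/n'$.

*Step 2: Calibrate.* Define
$$
Q(\zeta)=(XX^\top/n'-\zeta_1\Pi_1-\zeta_2\Pi_2)^{-1},\qquad m_k(\zeta)=\operatorname{tr}\{\Pi_kQ(\zeta)\}/n_k'.
$$
Choose weights $\hat t=(\hat t_1,\hat t_2)$ and penalties $\hat\zeta^{(1)},\dots,\hat\zeta^{(N)}$ to minimize
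$$
\max_{j,k}\big|m_k(\zeta^{(j)})+t_k/z_j\big|.
$$
Here $w_1t_1+w_2t_2=1$, the ratio $t_2/t_1$ ranges over a grid of mesh $1/n$ in $[a,1/a]$, and each $\zeta^{(j)}$ ranges over a grid of mesh $1/n$ in $\mathcal Z$.

*Step 3: Extrapolate.* For a candidate contrast $d$, put
$$
S=\operatorname{Re}\sum_j\gamma_jX^\top Q(\hat\zeta^{(j)})/n',\qquad \hat\beta(d)=S(y-\Pi_2Xd).
$$

*Step 4: Fit the contrast.* Let
$$
g(d)=\frac1{n_0}\tilde X_2^\top\{\tilde y_2-\tilde X_2(\hat\beta(d)+d)\}-\frac1{n_0}\tilde X_1^\top\{\tilde y_1-\tilde X_1\hat\beta(d)\}.
$$
Minimize $\|d\|_1$ subject to $\|g(d)\|_{(s)}\le\kappa$.

*Output:* the projection $\hat\delta$ of a minimizer onto the Euclidean ball of radius 2, or $0$ if the program is infeasible.

**Remark 2.1.** The map $g$ is affine, so Step 4 is a convex program of Dantzig type (Candès and Tao, 2007). For fixed $t$, Step 2 separates over $j$. Given the filter, which does not depend on the data, the algorithm runs in polynomial time under the tuning in Section 3.

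### 2.3 Choice of the filter

For $\tau\ge1$, let $\mathcal A=\{|z-1|<\tau\}\setminus[a,1]$. Let $\omega$ be the harmonic function on $\mathcal A$ with boundary value 1 on the circle and 0 on the slit. Our exponent is
$$
h=\omega(0)=\frac{\int_{k_0}^{1/\tau}\{x(x-k_0)(1-k_0x)\}^{-1/2}\,dx}{\int_{k_0}^{1}\{x(x-k_0)(1-k_0x)\}^{-1/2}\,dx},\qquad k_0=\frac{1-a}{\tau}. \tag{2}
$$
For example, $h\approx0.66$ when $a=1/2$ and $p=4n$. Let $\Phi$ map $\mathcal A$ conformally onto an annulus $\{1<|w|<R\}$, with the slit sent to the inner circle. Then $|\Phi|=R^\omega$.

**Lemma 2.1 (The exponent).** *We have $\log R\asymp1/h\asymp\log(e\tau)$. The exponent $h$ is nonincreasing in $\tau$, is less than 1 for $\tau>1$, and tends to 1 as $\tau\downarrow1$.*

**Lemma 2.2 (Existence of filters).** *There is a constant $L_0$ such that, for every integer $L\ge L_0$, some filter satisfies*
$$
N\le CL,\qquad \alpha\le CL^2R^{-hL},\qquad V\le CL^2R^{(1-h)L}.
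$$

We also allow the *null filter*, which skips Step 2 and sets $S=0$. In that case we put $N=B=2$, $P\equiv1$, $\alpha=V=1$ and $\hat t=(1,1)$.

## 3 Theoretical guarantees

We work under the following condition.

**Condition 3.1.** The sample sizes satisfy $n_2\le n_1$ and $n\le p$. Moreover, $r\le c_0$ for a sufficiently small constant $c_0$.

The ordering of the samples is a labeling convention. If $r$ is bounded away from zero, consistency is impossible even without covariate shift. Define
$$
\varepsilon_*=\max\{r,\ \eta^{1-h}r^h\},\qquad \ell=\log(e+\eta/\varepsilon_*).
$$
For sufficiently large constants $C_0,C_1$ and a sufficiently large integer $C_2$, chosen in this order, take
$$
L=\Big\lfloor\frac{\log(\eta/r)}{\log R}\Big\rfloor-C_2.
$$
If $L\ge L_0$, use the filter of Lemma 2.2 and $B=C_0N^2\tau^3$. Otherwise, including when $\eta=0$, use the null filter. In both cases set
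$$
\kappa=\eta\alpha+VB^{C_1}r.
$$
All proofs are in the Appendix.

### 3.1 Convergence rate of Algorithm 1

**Theorem 3.1 (Upper bound).** *Assume Condition 3.1. Uniformly over $\Theta(s,\eta)$, with probability at least $1-Ce^{-q}$,*
$$
\|\hat\delta-\delta\|_2\le C\ell^C\varepsilon_*.
$$
*Consequently, $\mathcal R\le C\ell^C\varepsilon_*$.*

The covariances need not commute or be sparse. The intermediate estimate $\hat\beta(\delta)$ need not be close to $\beta_1$ in Euclidean norm. It only has to be accurate in the directions $(\Sigma_2-\Sigma_1)u$ with $u\in\mathbb S$.

### 3.2 Minimax optimality

**Theorem 3.2 (Lower bound).** *Assume Condition 3.1. Every estimator $\hat\delta$ satisfies*
$$
\sup_{\Theta(s,\eta)}\mathbb P\Big(\|\hat\delta-\delta\|_2\ge c\max\{r,\ \ell^{-5}\varepsilon_*\}\Big)\ge\frac12.
$$

Together, the theorems give
$$
c\,\ell^{-5}\varepsilon_*\le\mathcal R\le C\ell^C\varepsilon_*. \tag{3}
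$$
The gap is polylogarithmic in $\eta/\varepsilon_*$, the factor by which the shift is reduced. It involves no separate power of $\log p$.

**Corollary 3.1 (Threshold at the pooled sample size).** *Fix $\eta>0$, and consider a sequence of problems satisfying Condition 3.1 with $r\to0$. Then $\mathcal R=r^{h+o(1)}$. In particular, $\mathcal R=r^{1+o(1)}$ if and only if $n/p\to1$.*

For fixed $p/n$, reaching an error $\varepsilon<\eta$ therefore takes
$$
n_2\approx s\log(ep/s)\,\eta^{-2}(\eta/\varepsilon)^{2/h}
$$
target observations, up to logarithms of $\eta/\varepsilon$. The source sample can be a small constant fraction of the dimension, and the target sample can be far smaller still.

**Corollary 3.2 (Consistency and very high dimensions).** *Assume Condition 3.1.*

*(i) For fixed $\eta>0$, $\mathcal R\to0$ if and only if $\log(1/r)/\log(ep/n)\to\infty$.*

*(ii) If $p\ge n^{1+\nu}$ for some $\nu>0$, then $\mathcal R\asymp\eta+r$, with constants depending on $a$ and $\nu$.*

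**Remark 3.1.** If $n_2\le p<n$, one can keep $\min\{n_2,\lfloor p/2\rfloor\}$ target observations and $p$ observations in total. Theorem 3.1 with $h=1$ then gives the rate $r$, up to logarithms.

## 4 Discussion

Unknown covariate shift changes the exponent with which a sparse contrast can be learned. That exponent measures the stability of analytic continuation from the ridge penalties the data can imitate to the penalty zero. It depends on the two sample sizes only through their sum.

We have not determined the powers of $\ell$ in (3). Our upper bound uses Gaussian designs, and its tuning uses $a$, $s$ and $\eta$. Adaptive tuning, other design distributions and the value of unlabeled observations remain to be studied.

## Appendix

### A Approximation results

#### A.1 Proof of Lemma 2.1 and formula (2)

Let $\chi$ be the Green function of $\mathbb C\setminus[a,1]$ with pole at infinity:
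$$
\chi(z)=\log\big|w+\sqrt{w^2-1}\big|\ge0,\qquad w=\frac{2z-1-a}{1-a}.
$$
Let $\chi_-$ and $\chi_+$ be its minimum and maximum on $|z-1|=\tau$. Points of this circle are at distance between $a\tau$ and $\tau$ from the slit, so $\chi_\pm\asymp\log(e\tau)$.

The maximum principle gives $\chi/\chi_+\le\omega\le\chi/\chi_-$, and hence $h\asymp1/\log(e\tau)$. The ring $\mathcal A$ lies between $\{0<\chi<\chi_-\}$ and $\{0<\chi<\chi_+\}$. Monotonicity of the conformal modulus gives $\chi_-\le\log R\le\chi_+$. These bounds also imply
$$
\log|\Phi(z)|\le C\chi(z)\le C\operatorname{dist}(z,[a,1])^{1/2}. \tag{4}
$$

Monotonicity of $h$, and $h<1$ for $\tau>1$, follow from the maximum principle. Comparison on the annulus $1-a<|z-1|<\tau$ gives
$$
h\ge\frac{\log\{1/(1-a)\}}{\log\{\tau/(1-a)\}},
$$
which tends to 1 as $\tau\downarrow1$.

Finally, $x=(1-z)/\tau$ maps $\mathcal A$ onto the unit disc minus $[0,k_0]$. On that domain, $\{x(x-k_0)(1-k_0x)\}^{-1/2}dx$ has a single-valued holomorphic branch. It is purely imaginary along both boundary components. The real part of its integral is therefore a single-valued harmonic function, constant on each component. Normalizing gives (2). ∎

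#### A.2 Proof of Lemma 2.2

Put $\tau_1=\tau/(1-a)$. By Schwarz reflection, $\Phi$ extends to $\{|z-1|<\tau_1\}\setminus[a,1]$, where $|\Phi|\le R^2$.

Let $\mathcal C$ be the curve at distance $a/(2L^2)$ from the slit. By (4), $|\Phi|^L\le C$ on $\mathcal C$. Cauchy's formula splits $\Phi^L$ into a function $F$ analytic on $|z-1|<\tau_1$ and a function analytic off the slit. The integral
$$
\frac1{2\pi i}\oint_{\mathcal C}\frac{\Phi(v)^L}{v-z}\,dv
$$
equals $F(z)$ inside $\mathcal C$ and $F(z)-\Phi(z)^L$ outside it. Therefore
$$
|F|\le CL^2\ \text{ on }[a,1],\qquad |F-\Phi^L|\le C\ \text{ on }1\le|z-1|<\tau_1.
$$
By Cauchy's estimates, the Taylor coefficients of $F$ at 1 satisfy
$$
|f_j|\le C\min\{R^L\tau^{-j},\ R^{2L}\tau_1^{-j}\}.
$$

Choose an even $N\le CL$ with $\tau_1^N\ge R^{2L}$, and let $F_N$ be the Taylor polynomial of degree less than $N$. Then $|F_N-F|\le C$ on $|z-1|\le1$. Since $h\log R\ge c$, for $L\ge L_0$ we obtain
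$$
|F_N(0)|\ge R^{hL}/2,\qquad \sup_{[a,1]}|F_N|\le CL^2,\qquad \sup_{|z-1|=\tau'}|F_N|\le CLR^L.
$$
Partial fractions give
$$
\frac{F_N(\lambda)}{F_N(0)}\cdot\frac{1+\tau'^{-N}}{1+\{(\lambda-1)/\tau'\}^N}=\sum_{j=1}^N\frac{\gamma_jz_j}{z_j-\lambda},
\qquad
\gamma_j=\frac{F_N(z_j)}{F_N(0)}\cdot\frac{(1+\tau'^{-N})(z_j-1)}{Nz_j}.
$$
Setting $\lambda=0$ shows that $\sum_j\gamma_j=1$. The second factor on the left is at most 2 for real $\lambda$, which bounds $\alpha$. The inequality $|z_j-1|/|z_j|\le N+1$ bounds $V$. ∎

#### A.3 A dual construction

**Lemma A.1.** *Let $J\ge1$ be an integer and let $A^{1-h}\ge2$. Put $\vartheta=(1-a)/(4J^2)$. There exist points $\lambda_1,\dots,\lambda_{J+2}\in[a+\vartheta,1-\vartheta]$ and real numbers $\nu_l$ such that*
$$
\sum_l|\nu_l|\le1,\qquad \sum_l\frac{\nu_l}{\lambda_l}\ge\frac{A^{-h}}4,\qquad \Big|\sum_l\nu_l(1-\lambda_l)^j\Big|\le\frac{\tau^{j+1}}A\quad(0\le j<J).
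$$

*Proof.* Let $f$ be a real polynomial of degree at most $J$. Write $\|f\|_\circ$ for its maximum modulus on $|z-1|=\tau$, and let $\mathcal I=[a+\vartheta,1-\vartheta]$.

Markov's inequality $\|f'\|_{[a,1]}\le2J^2\|f\|_{[a,1]}/(1-a)$ implies $\|f\|_{[a,1]}\le2\|f\|_{\mathcal I}$. Since $\log|f|$ is subharmonic,
$$
|f(0)|\le\|f\|_{[a,1]}^{1-h}\|f\|_\circ^h\le2A^h\|f\|_{\mathcal I}+A^{h-1}\|f\|_\circ.
$$
By the Hahn–Banach theorem, evaluation at 0 is the sum of two linear functionals, bounded respectively by the two terms on the right.

The dual unit ball of $\|\cdot\|_{\mathcal I}$ is the convex hull of the signed point evaluations. Carathéodory's theorem therefore gives $J+2$ points $\lambda_l\in\mathcal I$ and weights with $\sum_l|\pi_l|\le1$ such that, for all such $f$,
$$
\Big|f(0)-2A^h\sum_l\pi_lf(\lambda_l)\Big|\le A^{h-1}\|f\|_\circ.
$$
Take $\nu_l=\pi_l\lambda_l$, and apply this to $f=1$ and to $f(\lambda)=\lambda(1-\lambda)^j$. ∎

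### B Proof of Theorem 3.1

We show that the error is at most $C\kappa$. This is immediate if $\kappa>a^2/18$, because $\|\delta\|_2\le2$. Otherwise, since $V\ge1$,
$$
B^{C_1}r\le1. \tag{5}
$$
Write $O_*(x)$ for a scalar or matrix of norm at most $B^Cx$, with $C$ independent of $C_1$. Since $r^2\ge1/n$, a large $C_1$ makes every $O_*(1/n)$ term below smaller than $1/B$. It also ensures $B\le n$ and $n_0\ge q$.

Sections B.1 and B.2 concern the non-null filter, for which $N,\tau\le B$. For weights $t$, write
$$
\bar\Sigma_t=w_1t_1\Sigma_1+w_2t_2\Sigma_2.
$$
Its spectrum lies in $[a,1]$.

#### B.1 Resolvent identities

For $\zeta\in\mathcal Z$, put
$$
Y=X/\sqrt{n'},\qquad K_k=Y^\top Q\Pi_kY,\qquad G=I-K_1-K_2.
$$
Let $\bar m_k,\bar K_k,\bar G$ be the expectations of $m_k,K_k,G$. By conjugation, we may assume $\operatorname{Im}\zeta_k>0$. The matrix $Q$ is complex symmetric and satisfies $\|Q\|\le B$.

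We use the Gaussian moment inequality (Pisier, 1986): for a smooth function $f$ of a standard Gaussian vector and $l\ge2$,
$$
\|f-\mathbb Ef\|_{L^l}\le C\sqrt l\,\big\|\|\nabla f\|_2\big\|_{L^l}.
$$
Take $f=m_k$ or $f=\phi^\top K_k\psi$, where $\phi,\psi$ are fixed vectors of norm at most 1. The gradient with respect to the whitened design has norm at most $CB^2(1+\|Y\|)^3/\sqrt{n'}$. The standard bound on Gaussian operator norms gives $\|(1+\|Y\|)^3\|_{L^l}\le C\tau^3$ for $l\le p$. Hence
$$
\|f-\mathbb Ef\|_{L^l}=O_*\big(\sqrt{l/n}\big)\qquad(2\le l\le p). \tag{6}
$$

For $m\in\mathbb C^2$ with positive imaginary parts, define
$$
G[m]=\Big(I+\sum_lw_lm_l\Sigma_l\Big)^{-1},\qquad \Xi_k(m)=\frac{\operatorname{tr}(G[m]\Sigma_k)}{n'}-\frac1{m_k}.
$$

**Lemma B.1.** *We have $\operatorname{Im}\bar m_k\ge B^{-C}$ and*
$$
\bar K_k=w_k\bar m_k\bar G\Sigma_k+O_*(1/n),\qquad \Xi_k(\bar m)=\zeta_k+O_*(1/n). \tag{7}
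$$

*Proof.* The identity $\operatorname{Im}Q=Q(\sum_k\operatorname{Im}\zeta_k\,\Pi_k)Q^*$ gives $\operatorname{Im}m_k\ge B^{-1}(\|Y\|^2+B)^{-2}$. This proves the first claim.

The derivative of $(QY\phi)_i$ with respect to row $i$ of $Y$, in direction $v$, is
$$
Q_{ii}\,\phi^\top Gv-(QY\phi)_i(QYv)_i.
$$
Gaussian integration by parts in the rows from population $k$ therefore gives
$$
\bar K_k=w_k\mathbb E(m_kG)\Sigma_k-\frac1{n'}\mathbb E(Y^\top Q\Pi_kQY)\Sigma_k. \tag{8}
$$
By (6) and Cauchy–Schwarz, $\mathbb E(m_kG)=\bar m_k\bar G+O_*(1/n)$. This proves the first relation in (7).

Summing that relation over $k$ gives $\bar G\,G[\bar m]^{-1}=I+O_*(1/n)$. Since $\|G[\bar m]\|\le(a\min_k\operatorname{Im}\bar m_k)^{-1}$, we obtain $\bar G=G[\bar m]+O_*(1/n)$.

The definition of $Q$ gives $\operatorname{tr}K_k=n_k'(1+\zeta_km_k)$. Take traces in (8) and divide by $n_k'$. The matrix inside the last expectation has rank at most $n_k'$, so
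$$
1+\zeta_k\bar m_k=\bar m_k\operatorname{tr}(\bar G\Sigma_k)/n'+O_*(1/n).
$$
Dividing by $\bar m_k$ proves the second relation. ∎

#### B.2 The calibration is feasible

**Lemma B.2.** *There are weights $t$, with $w_1t_1+w_2t_2=1$ and $t_2/t_1\in[a,1/a]$, that have the following property. For every node $z$, some $\zeta\in\mathcal Z$ satisfies*
$$
|\zeta_k|\le B/2,\qquad |\operatorname{Im}\zeta_k|\ge2/B,\qquad \bar m_k(\zeta)=-t_k/z+O_*(1/n).
$$

*Proof.* **Balancing the populations.** Let $f(\lambda)=\lambda/(\tau'-1+\lambda)^2$ and
$$
\varrho_k(t)=t_k\operatorname{tr}\{\Sigma_kf(\bar\Sigma_t)\}/n'.
$$
If $t_2/t_1=a$, then $t_2\Sigma_2\preceq t_1\Sigma_1$, so $\varrho_2\le\varrho_1$. The reverse holds at $t_2/t_1=1/a$. By continuity, some $t$ has $\varrho_1=\varrho_2$. For these weights, $t_k\in[a,1/a]$ and
$$
\varrho_k=w_1\varrho_1+w_2\varrho_2=\frac{\operatorname{tr}\{\bar\Sigma_tf(\bar\Sigma_t)\}}{n'}\le\frac p{n'\tau'^2}\le\frac N{N+1}. \tag{9}
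$$
The last step uses $n'\ge n\{1-1/(4N)\}$.

**Choosing the penalties.** By conjugation, assume $\operatorname{Im}z>0$, so that $\operatorname{Im}z\ge2/N$. Put $m_k^\circ=-t_k/z$ and $\zeta=\Xi(m^\circ)$. Then $G[m^\circ]=z(z-\bar\Sigma_t)^{-1}$.

Define $T_{kl}(m)=\|\Sigma_k^{1/2}G[m]\Sigma_l^{1/2}\|_F^2/n'$, which is symmetric in $k$ and $l$. Taking imaginary parts gives
$$
\operatorname{Im}\Xi_k(m)=\frac{\operatorname{Im}m_k}{|m_k|^2}-\sum_lw_lT_{kl}(m)\operatorname{Im}m_l. \tag{10}
$$
Since $|z-\lambda|\ge\tau'-1+\lambda$ on $[a,1]$, (9) implies
$$
\sum_lw_lT_{kl}(m^\circ)\operatorname{Im}m_l^\circ
\le\frac{\operatorname{Im}z}{t_k}\,\varrho_k
\le\frac N{N+1}\cdot\frac{\operatorname{Im}m_k^\circ}{|m_k^\circ|^2}. \tag{11}
$$
Thus $\operatorname{Im}\zeta_k\ge2a/\{N(N+1)\}$. Also $|\zeta_k|\le C\tau^3$. The claimed bounds on $\zeta$ follow when $C_0$ is large.

**Stability.** By Lemma B.1, $\operatorname{Im}\Xi_k(\bar m)\ge0$. Hence (10) gives
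$$
\sum_lw_lT_{kl}(\bar m)\operatorname{Im}\bar m_l\le\operatorname{Im}\bar m_k/|\bar m_k|^2. \tag{12}
$$
Put $e_k=\bar m_k-m_k^\circ$. The relation $\Xi(\bar m)-\Xi(m^\circ)=O_*(1/n)$ and the resolvent identity give
$$
\frac{e_k}{\bar m_km_k^\circ}=\sum_lw_le_l\frac{\operatorname{tr}(G[\bar m]\Sigma_lG[m^\circ]\Sigma_k)}{n'}+O_*(1/n).
$$
The normalized trace has modulus at most $\{T_{kl}(\bar m)T_{kl}(m^\circ)\}^{1/2}$. Let
$$
E=\max_k|e_k|\big/(\operatorname{Im}\bar m_k\operatorname{Im}m_k^\circ)^{1/2}.
$$
Cauchy–Schwarz in $l$, together with (11) and (12), yields
$$
E\le\{N/(N+1)\}^{1/2}E+O_*(1/n).
$$
Hence $E=O_*(1/n)$. ∎

#### B.3 Accuracy of the extrapolated fit

From now on, write $\bar\Sigma=\bar\Sigma_{\hat t}$.

**Lemma B.3.** *With probability at least $1-Ce^{-q}$, we have $\|S\|=O_*(V/\sqrt n)$, $\|S\Pi_kX\|=O_*(V)$, and*
$$
\phi^\top S\Pi_kX\psi=\phi^\top\{I-P(\bar\Sigma)\}\bar\Sigma^{-1}w_k\hat t_k\Sigma_k\psi+O_*(Vr) \tag{13}
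$$
*for $k=1,2$, all $\phi\in(\Sigma_2-\Sigma_1)\mathbb S$ and all $\psi\in\mathbb S\cup\{\beta_1\}$.*

*Proof.* The statement is trivial for the null filter. Otherwise, the norm bounds hold on the event $\|X\|\le C\sqrt p$, which has probability at least $1-2e^{-p}$.

The grid in $\mathcal Z$ has at most $e^{Cq}$ points. So does a $1/4$-net of $\mathbb S$ formed support by support. Apply (6) with $l=q$, Markov's inequality and a union bound. With probability at least $1-e^{-q}$, all the quantities $m_k$ and $\phi^\top K_k\psi$ are within $O_*(r)$ of their means, at every grid point.

The function $m_k$ is $CB^2$-Lipschitz in $\zeta$. Rounding the values in Lemma B.2 to the grids shows that the minimum in Step 2 is $O_*(r)$. Consequently,
$$
\bar m_k(\hat\zeta^{(j)})=-\hat t_k/z_j+O_*(r).
$$
Insert this into the first relation in (7) and sum over $k$. This gives $\bar G(\hat\zeta^{(j)})=z_j(z_j-\bar\Sigma)^{-1}+O_*(r)$, and therefore
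$$
\bar K_k(\hat\zeta^{(j)})=(\bar\Sigma-z_j)^{-1}w_k\hat t_k\Sigma_k+O_*(r).
$$
Now (13) follows from the two identities
$$
S\Pi_kX=\operatorname{Re}\sum_j\gamma_jK_k(\hat\zeta^{(j)}),\qquad \operatorname{Re}\sum_j\frac{\gamma_j}{\lambda-z_j}=\frac{1-P(\lambda)}\lambda.\qquad∎
$$

#### B.4 Completion of the proof

Let $\tilde\Sigma_k=\tilde X_k^\top\tilde X_k/n_0$. Write $\xi$ and $\tilde\xi_k$ for the training and held-out noise vectors. Then $g(d)=g(\delta)-\hat H(d-\delta)$, where
$$
g(\delta)=(\tilde\Sigma_2-\tilde\Sigma_1)\{(I-SX)\beta_1-S\xi\}+(\tilde X_2^\top\tilde\xi_2-\tilde X_1^\top\tilde\xi_1)/n_0,
$$
$$
\hat H=\tilde\Sigma_2-(\tilde\Sigma_2-\tilde\Sigma_1)S\Pi_2X.
$$

The matrix $S$ depends only on $X$. Gaussian tail bounds conditional on $X$ give
$$
\|S\xi\|_2=O_*(V),\qquad \|(\Sigma_2-\Sigma_1)S\xi\|_{(s)}=O_*(Vr).
$$
Next condition on the training data, and apply Bernstein's inequality on the nets above. Replacing $\tilde\Sigma_k$ by $\Sigma_k$ and dropping the held-out noise changes $u^\top g(\delta)$ and $u^\top\hat Hv$ by $O_*(V\sqrt{q/n_0})=O_*(Vr)$, uniformly over $u,v\in\mathbb S$. These bounds fail with probability at most $Ce^{-q}$.

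Summing (13) over $k$ now gives, for large $C_1$,
$$
\|g(\delta)\|_{(s)}\le\|(\Sigma_2-\Sigma_1)P(\bar\Sigma)\beta_1\|_2+O_*(Vr)\le\kappa.
$$
Thus $\delta$ is feasible. Using $w_2\hat t_2(\Sigma_2-\Sigma_1)=\bar\Sigma-\Sigma_1$, we also have
$$
H:=\Sigma_2-(\Sigma_2-\Sigma_1)\bar\Sigma^{-1}w_2\hat t_2\Sigma_2
=\Sigma_1\bar\Sigma^{-1}\Sigma_2
=(w_1\hat t_1\Sigma_2^{-1}+w_2\hat t_2\Sigma_1^{-1})^{-1}\succeq aI.
$$
Equation (13) with $k=2$ gives $|u^\top(\hat H-H)v|\le\kappa/a$ for all $u,v\in\mathbb S$.

Let $\Delta$ be the minimizer in Step 4 minus $\delta$. Minimality of the $\ell_1$ norm gives $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. Split the coordinates of $\Delta$, in decreasing order of magnitude, into blocks of size $s$. The Euclidean norms of these blocks sum to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt s\le3\|\Delta\|_2$. Hence
$$
(a-9\kappa/a)\|\Delta\|_2^2\le\Delta^\top\hat H\Delta\le6\kappa\|\Delta\|_2.
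$$
Since $\kappa\le a^2/18$, we get $\|\Delta\|_2\le12\kappa/a$. The final projection cannot increase the error.

It remains to bound $\kappa$. Choose $C_2$ so that $\tau^{3C_1}\le R^{C_2}$. If $L\ge L_0$, then $\tau^{3C_1}R^Lr\le\eta$, and Lemmas 2.1 and 2.2 give
$$
\kappa\le CL^C\eta R^{-hL}\le CL^C\eta(r/\eta)^h,\qquad L\le Ch\log(\eta/r)\le C\ell.
$$
If $L<L_0$, then either $\eta\le r$ or $h\log(\eta/r)\le C$. In both cases, $\kappa\le C(\eta+r)\le C\varepsilon_*$.

The bound on $\mathcal R$ follows because the error is always at most 4 and $e^{-q}\le1/p\le r^2$. ∎

### C Proof of Theorem 3.2

The Gilbert–Varshamov bound, applied to $s$ groups of $\lfloor p'/s\rfloor$ coordinates, gives a set $\mathcal D$ of $s$-sparse unit vectors in $\mathbb R^{p'}$ with pairwise distances at least 1 and
$$
|\mathcal D|\ge(\lfloor p'/s\rfloor/4)^{s/2}. \tag{14}
$$
Since $p/s\ge r^{-2}$, both $p/s$ and $q$ are large when $c_0$ is small.

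For the bound $cr$, take $p'=p$, $\Sigma_1=\Sigma_2=I$, $\beta_1=0$ and $\beta_2=crd$ with $d\in\mathcal D$. Each law has Kullback–Leibler divergence $c^2q/2$ from the law with $\beta_2=0$. Also $\log|\mathcal D|\ge q/4$, so Fano's inequality applies.

We may therefore assume $\varepsilon_*\ge2r$. Put
$$
A=\eta/r,\qquad J=\Big\lceil\frac{\log A}{\log\{\tau/(1-a)\}}\Big\rceil,\qquad K=\lceil q\rceil,\qquad p_*=\Big\lfloor\frac p{16(J+2)^2}\Big\rfloor.
$$
Then $A^{1-h}\ge2$ and $J\le C\ell\le C\log(1/r)$. Take $\lambda_l,\nu_l$ and $\vartheta$ from Lemma A.1, and take $\mathcal D$ from (14) with $p'=p_*$. For small $c_0$,
$$
|\mathcal D|\ge e^{q/4},\qquad K\le p_*/2,\qquad K(J+1)\le\frac n{4(J+2)}. \tag{15}
$$

#### C.1 Construction

Write $x=(u,z)$, where $u\in\mathbb R^{p_*}$. Divide $z$ into blocks $l=1,\dots,J+2$ of dimension $2p_*+1$, and a remaining block $0$ of dimension
$$
p_0\ge p\{1-1/(4(J+2))\}.
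$$
Put $\lambda_0=1$, and let $\Lambda$ equal $\lambda_lI$ on block $l$.

Let $\rho=c_1J^{-5/2}$, with $c_1$ small. For $d\in\mathbb R^{p_*}$ with $\|d\|_2\le1$, define a vector $b$ and a matrix $\Gamma$ blockwise. Both vanish on block 0. For $l\ge1$, set
$$
b_l=\rho\Big(\nu_ld,\ \sqrt{1-\nu_l^2\|d\|_2^2},\ 0_{p_*}\Big),\qquad \Gamma_l=\rho\eta\,[\,I_{p_*}\ \ 0\,].
$$
Define $\sigma_y$ by $\sigma_y^{-2}=1-b^\top\Lambda^{-1}b$. It does not depend on $d$, and $1\le\sigma_y^2\le2$.

In both populations, draw $u\sim N(0,\bar aI)$ and $y\sim N(0,\sigma_y^2)$ independently, where $\bar a=(1+a)/2$. In population $k$, draw
$$
z\mid u,y\ \sim\ N\big(by+\mathbf 1\{k=2\}\Gamma^\top u,\ \Lambda\big).
$$
Completing the square in $y$ shows that this is our regression model, with noise variance 1 and
$$
\beta_1=(0,\Lambda^{-1}b),\qquad \beta_2=(-\Gamma\Lambda^{-1}b,\Lambda^{-1}b).
$$
The contrast is therefore
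$$
\delta_d=(-\Delta_*d,0),\qquad \Delta_*=\rho^2\eta\sum_l\frac{\nu_l}{\lambda_l}\ge\frac{c_1^2}{4J^5}\,\varepsilon_*. \tag{16}
$$

The covariances are
$$
\Sigma_1=\begin{pmatrix}\bar aI&0\\0&\Lambda+\sigma_y^2bb^\top\end{pmatrix},\qquad
\Sigma_2=\Sigma_1+\bar a\begin{pmatrix}0&\Gamma\\\Gamma^\top&\Gamma^\top\Gamma\end{pmatrix}.
$$
We have $\|b\|_2=\rho\sqrt{J+2}$ and $\|\Gamma\|=\eta\rho\sqrt{J+2}$. For small $c_1$, each $\Sigma_k-\operatorname{diag}(\bar aI,\Lambda)$ has norm at most $\vartheta$, and it vanishes on block 0. Hence $aI\preceq\Sigma_k\preceq I$. Also $\|\Sigma_2-\Sigma_1\|\le\eta$ and $\|\beta_k\|_2\le1$. The model therefore belongs to $\Theta(s,\eta)$ for $d\in\mathcal D$.

Finally, apply one Haar-distributed orthogonal matrix to the $z$-coordinates of both populations. This defines a prior on $\Theta(s,\eta)$ and leaves $\delta_d$ unchanged.

Stack the $n$ observations as $(U,y,Z)$, and put $W=ZZ^\top$. After the random rotation, the conditional law of $Z$ given $(U,y,W)$ does not depend on $d$. Every estimator is thus a randomized function of $(U,y,W)$. The law of $(U,y)$ does not depend on $d$, and $W$ can be computed before the rotation.

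#### C.2 An exact expansion

Fix $d\in\mathcal D$ and condition on $(U,y)$. Let $\mathbb P_t$ be the conditional law with parameter $td$, for $0\le t\le1$. Let $\bar U$ be $U$ with its source rows set to zero, and put $v=\bar Ud$.

Before rotation, the columns of $Z$ are independent, and those in block $l$ have covariance $\lambda_lI_n$. For $l\ge1$, the outer products of their means sum to
$$
\rho^2\{yy^\top+\eta^2\bar U\bar U^\top+t\eta\nu_l(vy^\top+yv^\top)\}.
$$
For a small symmetric matrix $T$, put $M_l=T(I-\lambda_lT)^{-1}$. A column with mean $\mu$ contributes the factor $\det(I-\lambda_lT)^{-1/2}\exp(\mu^\top M_l\mu/2)$ to the Laplace transform of $W$. Therefore
$$
\varphi_t(T):=\mathbb E_te^{\operatorname{tr}(TW)/2}=\varphi_0(T)e^{t\Psi(T)},\qquad \Psi(T)=\rho^2\eta\,v^\top\Big(\sum_{l\ge1}\nu_lM_l\Big)y.
$$
Iterating $M_l=M_0+(\lambda_l-1)M_0M_l$ gives
$$
\sum_{l\ge1}\nu_lM_l=\sum_{j=0}^{J-1}\Big\{\sum_l\nu_l(\lambda_l-1)^j\Big\}M_0^{j+1}+\sum_l\nu_l(\lambda_l-1)^JM_0^JM_l. \tag{17}
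$$

Call the $p_0$ columns of block 0, and the last $p_*$ columns of every other block, *noise columns*. They have mean zero, and their law does not depend on $t$.

**Lemma C.1.** *For $1\le k\le K$, there is a polynomial $F_k$ in the noise columns such that, for all $t\in[0,1]$ and all small $T$,*
$$
\mathbb E_t\big[F_ke^{\operatorname{tr}(TW)/2}\big]=\Psi(T)^k\varphi_t(T),\qquad \|F_k\|_{L^2}\le k^{k/2}\sigma^k,
$$
*where $\sigma=C\rho^2J^{3/2}r\|v\|_2\|y\|_2/\sqrt n$.*

*Proof.* **Representation.** For a noise column $z$ in block $l$, define
$$
H(z)=(zz^\top-\lambda_lI)/\lambda_l^2.
$$
Under tilting by $e^{\operatorname{tr}(TW)/2}$, the columns remain independent, and $H(z)$ has mean $M_l$.

By (17), $\Psi^k$ is a linear combination of products of $k$ *words* $v^\top M_{l_1}\cdots M_{l_j}y$. Fix one product. Suppose it has $D\le k(J+1)$ letters, of which $D_l$ equal $M_l$.

Assign distinct noise columns from the appropriate blocks to its letters, and replace each letter by $H$ of its column. Let $F$ be the average over all
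$$
\mathcal N=(p_0)_{D_0}\prod_{l\ge1}(p_*)_{D_l}
$$
assignments, where $(x)_j$ is the falling factorial. By independence, the tilted mean of $F$ is the given product. Taking the corresponding linear combination defines $F_k$.

**Second moment.** Without tilting, $H$ is centered and
$$
\mathbb EH_{ij}H_{i'j'}=\lambda_l^{-2}\big(\mathbf 1\{i=i',j=j'\}+\mathbf 1\{i=j',j=i'\}\big).
$$
Thus two assignments contribute to $\mathbb EF^2$ only if they use the same set of columns. It follows that $\mathbb EF^2$ equals $\mathcal N^{-1}\prod_l\lambda_l^{-2D_l}$ times a sum over diagrams. A diagram matches the letters of two copies of the product, respecting blocks, and chooses one of two orientations for each matched pair.

Each letter has two index slots. Matrix multiplication links adjacent slots within a word. After the two copies are matched, these links form cycles and paths. Each cycle contributes a factor $n$. The paths contribute inner products of their end vectors, whose product has modulus at most $(\|v\|_2\|y\|_2)^{2k}$.

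Keep the links of the second copy fixed, and place the letters of the first copy in order. Each placement has at most $2D$ choices.

- The first letter of a word adds no link, so its choices have total weight at most $2D$.
- Every later letter adds one link from an already placed slot. This link closes a cycle only if it reaches the other end of the current path. That slot determines both the matched letter and its orientation. The choices therefore have total weight at most $n+2D$.

The sum of $n^{\#\text{cycles}}$ over all diagrams is consequently at most $(2D)^k(n+2D)^{D-k}$. Each word has at most one letter other than $M_0$, so $D_l\le k\le p_*/2$ for $l\ge1$. Hence
$$
\|F\|_{L^2}\le\Big(\sqrt{2D/n}\,\|v\|_2\|y\|_2\Big)^k
\Big(\frac{n+2D}{p_0-D}\Big)^{D_0/2}\Big(\frac{2(n+2D)}{a^2p_*}\Big)^{(D-D_0)/2}.
$$
By (15), each letter $M_0$ costs at most $\tau^{-1}(1+C/J)$ in this bound. Every other letter costs at most $CJ/\tau$. Words have length at most $J+1$, so the triangle inequality and (17) give
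$$
\|F_k\|_{L^2}^{1/k}\le C\rho^2\eta\sqrt{\frac{kJ}n}\,\|v\|_2\|y\|_2
\bigg\{\sum_{j<J}\frac{|\sum_l\nu_l(1-\lambda_l)^j|}{\tau^{j+1}}+\frac{J(1-a)^J}{\tau^{J+1}}\bigg\}.
$$
By Lemma A.1 and the choice of $J$, the expression in braces is at most $2J/A=2Jr/\eta$. ∎

Put $F_0=1$. Taylor's formula gives
$$
\varphi_1=\sum_{k<K}\frac{\Psi^k\varphi_0}{k!}+\int_0^1\frac{(1-t)^{K-1}}{(K-1)!}\Psi^K\varphi_t\,dt.
$$
By Lemma C.1, every term is the Laplace transform of a finite signed measure. By Cauchy–Schwarz, their total variations have exponential moments near zero. Uniqueness of Laplace transforms turns the formula into an identity of measures.

Integrate that identity against any function $f(W)\in[0,1]$ and apply Cauchy–Schwarz. We obtain
$$
\mathbb E_1f\le(\mathbb E_0f)^{1/2}\sum_{k<K}\frac{k^{k/2}\sigma^k}{k!}+\frac{K^{K/2}\sigma^K}{K!}
\le\sqrt2\,e^{e\sigma^2}(\mathbb E_0f)^{1/2}+\Big(\frac{e\sigma}{\sqrt K}\Big)^K. \tag{18}
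$$
The last step uses $k^k\le e^kk!$ and $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$.

#### C.3 Completion of the proof

For each $d$, Markov's inequality shows that $\|v\|_2^2\le100n_2$ and $\|y\|_2^2\le200n$ with probability at least $0.98$. On this event, $\sigma\le Cc_1^2\sqrt q$. Choose $c_1$ so that $e\sigma\le\sqrt q/100$.

Given an estimator, let $f_d(U,y,W)$ be the conditional probability that $\|\hat\delta-\delta_d\|_2<\Delta_*/2$. These events are disjoint, so $\sum_df_d\le1$. The law at $t=0$ is the same for all $d$. Averaging (18) over $(U,y)$ and $d$, and using Jensen's inequality, bounds the average success probability by
$$
\sqrt2\,e^{q/16}|\mathcal D|^{-1/2}+0.01+0.02\le\sqrt2\,e^{-q/16}+0.03\le\frac12.
$$
Thus, at some parameter in $\Theta(s,\eta)$, the error is at least $\Delta_*/2$ with probability at least $1/2$. Equation (16) and $J\le C\ell$ finish the proof. ∎

### D Proofs of the corollaries

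For fixed $\eta>0$ and $r\to0$, we have $\log\varepsilon_*=h\log r+O(1)$ and $\log\ell=O(\log\log(1/r))$. Corollary 3.1 follows from (3) and Lemma 2.1.

For fixed $\eta>0$, (3) shows that $\mathcal R\to0$ if and only if $\varepsilon_*\to0$. Since $\eta r^h\le\varepsilon_*\le r^h$, this is equivalent to $h\log(1/r)\to\infty$. Lemma 2.1 then gives Corollary 3.2(i).

If $p\ge n^{1+\nu}$, then $h\le C/(\nu\log n)$. Since $r\ge n^{-1/2}$, the quantity $r^h$ is bounded below. Hence $\varepsilon_*\asymp\eta+r$ and $\ell\asymp1$, which proves Corollary 3.2(ii). ∎

## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.

Benaych-Georges, F. and R. Couillet (2016). Spectral analysis of the Gram matrix of mixture models. *ESAIM: Probability and Statistics* 20.

Candès, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35.

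Cho, H., T. Kley, and H. Li (2024). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Gao, F. and T. Wang (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Annals of Statistics* 50.

Hachem, W., P. Loubaton, and J. Najim (2007). Deterministic equivalents for certain functionals of large random matrices. *Annals of Applied Probability* 17.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Li, S., T. Cai, and R. Duan (2021). Targeting underrepresented populations in precision medicine: A federated transfer learning approach. arXiv:2108.12112.

Li, S., T. T. Cai, and H. Li (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B* 84.

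Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory* 54.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Raskutti, G., M. J. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* 57.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhu, Y. and J. Bradic (2016). Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.
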